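\documentclass[fleqn,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\title{An elementary proof of the dimension-invariant uniform consistency of the
empirical spatial distribution function and spatial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Gnettner, Yeon and Kokoszka that the
empirical spatial distribution function and the empirical spatial depth have
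expected uniform error at most $4\sqrt{\pi/n}$ in every dimension. It consists of a
linear formula for the spatial sign, Bessel's inequality and a short induction. No
symmetrization is needed and no maximal inequality is quoted. The argument also
halves the constant.
\end{abstract}

\section{Introduction}

Let $P^X$ be any Borel probability measure on $\R^d$, and let $\widehat P_n^X$ be the
empirical measure of an iid sample $X_1,\ldots,X_n\sim P^X$. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. The spatial sign
is given by $\mathcal S_v=v/\|v\|$ for $v\neq 0_d$ and by $\mathcal S_{0_d}=0_d$.
Averaging spatial signs produces the spatial distribution function and its estimator,
\[
S_x=\int \mathcal S_{x-w}\ \dint P^X(w),\qquad
\widehat S_x=\int \mathcal S_{x-w}\ \dint \widehat P_n^X(w),\qquad x\in\R^d,
\]
and their norms determine the spatial depth and its estimator,
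\[
D_S(x,P^X)=1-\|S_x\|,\qquad D_S(x,\widehat P_n^X)=1-\|\widehat S_x\|.
\]
The theory of the spatial distribution function goes back to \citet{Chaudhuri96} and
\citet{Koltchinskii97}. For the depth, see \citet{VardiZhang2000} and
\citet{Serfling2002}.

\paragraph*{Motivation and contribution}
In infinite-dimensional spaces, \citet{Chakraborty14} obtained uniform consistency on
compact sets under conditions on $P^X$. Recently, \citet[Theorem 2.1]{GYK26} showed
that on the whole of $\R^d$ the expected uniform error of both estimators is at most
$4\sqrt{\pi/n}$, for all $d$ and all $P^X$. Theirs is the only earlier proof known to
us. It first passes to a Rademacher complexity by symmetrization. It then compares
spatial signs with the signs of a Gaussian projection, by means of Sheppard's formula,
the power series of the arcsine and the positive semi-definiteness of products of
kernels. Finally, it sorts the projected sample, which may contain ties, and controls
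the resulting random walk by integrating L\'evy's inequality.

We retain their idea of projecting on a Gaussian direction, but need none of these
tools. The spatial sign is a Gaussian average of halfspace indicators, weighted by
their normal vectors (Lemma~\ref{lem_sign}). As this formula is linear, it can be
integrated directly against $\widehat P_n^X-P^X$, and Bessel's inequality then removes
the dimension. What is left is the empirical error on parallel halfspaces. We bound it
by an induction that expands one square and leaves out one observation
(Lemma~\ref{lem_nested}). Atoms and ties play no role in either step.

Both devices come from other contexts. Computing the linear part of the sign of a
Gaussian projection and using orthogonality is the method of \citet{Rietz74} for
Grothendieck's inequality, see also \citet{AlonNaor06}. Here it takes the place of
\citet[Lemma 2.3]{GYK26}. The recursion in our induction is that of
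\citet{Lindley52}. Squaring it is a known way to prove maximal inequalities for
positively or negatively associated variables \citep{NewmanWright81,Matula92}, and the
sign of our cross term, which we verify directly, is an instance of the negative
association of multinomial counts \citep{JoagDev83}. Our contribution is the short,
self-contained proof obtained by combining these devices.

\section{Results}

Throughout, we use the notation
\[
\nu_n=\widehat P_n^X-P^X,\qquad
H_{y,t}=\{w\in\R^d:\langle y,w\rangle\le t\},\qquad y\in\R^d,\ t\in\R.
\]
The vector $Y\sim\mathrm N(0_d,I_d)$ is independent of the sample, and $\E_Y$
integrates over $Y$ only.

\begin{Theorem}\label{thm_main}
For all $n,d\in\mathbb N$ and every probability measure $P^X$ on $\R^d$,
\[
\E\left(\sup_{x\in\R^d}\left|D_S(x,\widehat P_n^X)-D_S(x,P^X)\right|\right)
\le \E\left(\sup_{x\in\R^d}\left\|\widehat S_x-S_x\right\|\right)
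\le \frac{2\sqrt\pi}{\sqrt n}.
\]
\end{Theorem}

\begin{proof}
The first bound is the reverse triangle inequality.\footnote{The suprema are
measurable. By dominated convergence, $x\mapsto S_x$ and $x\mapsto\widehat S_x$ are
continuous except at the countably many atoms of $P^X$ and at $X_1,\ldots,X_n$. Hence
it suffices to let $x$ range over these points and a countable dense set.}
For the second, apply Lemma~\ref{lem_sign} below with $v=x-w$ and integrate over $w$
with respect to $\nu_n$. Fubini's theorem gives
\[
\widehat S_x-S_x
=\sqrt{2\pi}\ \E_Y\left(Y\cdot\nu_n(H_{Y,\langle Y,x\rangle})\right).
\]
The coordinates of $Y$ are orthonormal in $L^2$. Thus, by Bessel's inequality,
\[
\left\|\widehat S_x-S_x\right\|^2
\le 2\pi\,\E_Y\left(\nu_n(H_{Y,\langle Y,x\rangle})^2\right)
\le 2\pi\,\E_Y\left(\sup_{t\in\R}\nu_n(H_{Y,t})^2\right).
\]
The right-hand side is free of $x$. Taking expectations and applying
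Lemma~\ref{lem_nested} below for each fixed value of $Y$, we obtain
\begin{equation}\label{eq_second}
\E\left(\sup_{x\in\R^d}\left\|\widehat S_x-S_x\right\|^2\right)\le\frac{4\pi}{n}.
\end{equation}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{Lemma}\label{lem_nested}
Every $y\in\R^d$ satisfies
$\E\left(\sup_{t\in\R}\nu_n(H_{y,t})^2\right)\le 2/n$.
\end{Lemma}

\begin{proof}
For Borel sets $\emptyset=A_0\subseteq A_1\subseteq\ldots\subseteq A_m$, put
$M=\max_{0\le k\le m}\nu_n(A_k)$. We show by induction on $m$ that
\begin{equation}\label{eq_chain}
\E(M^2)\le P^X(A_m)/n.
\end{equation}
The case $m=0$ is trivial. For $m\ge1$, let
$L=\max_{1\le k\le m}\nu_n(A_k\setminus A_1)$. Then $M=\max\{0,\nu_n(A_1)+L\}$, and
therefore
\[
\E(M^2)\le \E\left(\nu_n(A_1)^2\right)+\E(L^2)+2\,\E\left(\nu_n(A_1)\cdot L\right).
\]
The first term is the variance of a sample proportion and is at most $P^X(A_1)/n$. The
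second is at most $P^X(A_m\setminus A_1)/n$ by the induction hypothesis. To see that
the third is nonpositive, remove the contribution of $X_i$ from $L$:
\[
L_i=\max_{1\le k\le m}
\left(\nu_n(A_k\setminus A_1)-\tfrac1n\ind\{X_i\in A_k\setminus A_1\}\right).
\]
Then $L_i$ is independent of $X_i$, and $L_i\le L$ with equality if $X_i\in A_1$. Hence
\[
\E\left(\ind\{X_i\in A_1\}\cdot L\right)=P^X(A_1)\,\E(L_i)\le P^X(A_1)\,\E(L).
\]
Averaging over $i$ gives $\E(\nu_n(A_1)\cdot L)\le0$, which proves \eqref{eq_chain}.

Now let $T\subset\mathbb Q$ be finite. The sets $H_{y,t}$, $t\in T$, are nested, and so
are their complements, on which $\nu_n$ takes the values $-\nu_n(H_{y,t})$. Applying
\eqref{eq_chain} to both families and adding, we get
$\E\left(\max_{t\in T}\nu_n(H_{y,t})^2\right)\le2/n$. Let $T$ increase to $\mathbb Q$.
The claim follows from monotone convergence and the right-continuity of
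$t\mapsto\nu_n(H_{y,t})$.
\end{proof}

\begin{Lemma}\label{lem_sign}
Every $v\in\R^d$ satisfies
$\mathcal S_v=\sqrt{2\pi}\ \E_Y\left(Y\cdot\ind\{\langle Y,v\rangle\ge0\}\right)$.
\end{Lemma}

\begin{proof}
For $v=0_d$, both sides vanish. Otherwise, $G=\langle Y,\mathcal S_v\rangle$ is standard
normal, and $Y-G\,\mathcal S_v$ is centered and independent of $G$. So the expectation
equals $\E_Y(G\cdot\ind\{G\ge0\})\,\mathcal S_v=\mathcal S_v/\sqrt{2\pi}$.
\end{proof}

\begin{Remark}
The following two additions are not needed for the proof above.

(i) The quantity $K=\sup_{t\in\R}|\nu_n(H_{y,t})|$ is the Kolmogorov--Smirnov statistic
of the projected sample. The Dvoretzky--Kiefer--Wolfowitz inequality with the constant
of \citet{Massart90} states that $\P(K>s)\le2e^{-2ns^2}$ for all $s>0$; see
\citet{Reeve24} and \citet{LeBoudec26} for recent proofs. This deeper result gives
$\E(K^2)\le1/n$. Using it in place of Lemma~\ref{lem_nested} lowers the bound in
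Theorem~\ref{thm_main} to $\sqrt{2\pi/n}$.

(ii) Theorem~\ref{thm_main} and \eqref{eq_second} also hold on the whole of an
infinite-dimensional separable Hilbert space $\mathbb H$. Let $\Pi_d$ be the projection
onto the span of the first $d$ vectors of an orthonormal basis. Then
$\mathcal S_{\Pi_dv}\to\mathcal S_v$ for every $v\in\mathbb H$, and dominated convergence
yields
\[
\sup_{x\in\mathbb H}\left\|\widehat S_x-S_x\right\|_{\mathbb H}
\le\liminf_{d\to\infty}\ \sup_{z\in\Pi_d\mathbb H}
\left\|\int\mathcal S_{z-\Pi_dw}\ \dint\nu_n(w)\right\|_{\mathbb H}.
\]
It remains to use Fatou's lemma and \eqref{eq_second} for the sample
$\Pi_dX_1,\ldots,\Pi_dX_n$.
\end{Remark}

\begin{thebibliography}{99}

\bibitem[Alon and Naor(2006)]{AlonNaor06}
Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality,
\emph{SIAM Journal on Computing} \textbf{35}(4): 787--803.

\bibitem[Chakraborty and Chaudhuri(2014)]{Chakraborty14}
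Chakraborty, A. and Chaudhuri, P. (2014). The spatial distribution in infinite
dimensional spaces and related quantiles and depths, \emph{The Annals of Statistics}
\textbf{42}(3): 1203--1231.

\bibitem[Chaudhuri(1996)]{Chaudhuri96}
Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data,
\emph{Journal of the American Statistical Association} \textbf{91}(434): 862--872.

\bibitem[Gnettner et~al.(2026)]{GYK26}
Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency
of the empirical spatial distribution function and its associated spatial depth
estimator, \emph{arXiv preprint} arXiv:2607.16092.

\bibitem[Joag-Dev and Proschan(1983)]{JoagDev83}
Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with
applications, \emph{The Annals of Statistics} \textbf{11}(1): 286--295.

\bibitem[Koltchinskii(1997)]{Koltchinskii97}
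Koltchinskii, V.~I. (1997). M-estimation, convexity and quantiles,
\emph{The Annals of Statistics} \textbf{25}(2): 435--477.

\bibitem[Le~Boudec(2026)]{LeBoudec26}
Le~Boudec, J.-Y. (2026). An elementary proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality, \emph{arXiv preprint}
arXiv:2607.04387.

\bibitem[Lindley(1952)]{Lindley52}
Lindley, D.~V. (1952). The theory of queues with a single server,
\emph{Proceedings of the Cambridge Philosophical Society} \textbf{48}(2): 277--289.

\bibitem[Massart(1990)]{Massart90}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,
\emph{The Annals of Probability} \textbf{18}(3): 1269--1283.

\bibitem[Matu{\l}a(1992)]{Matula92}
Matu{\l}a, P. (1992). A note on the almost sure convergence of sums of negatively
dependent random variables, \emph{Statistics \& Probability Letters} \textbf{15}(3):
209--213.

\bibitem[Newman and Wright(1981)]{NewmanWright81}
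Newman, C.~M. and Wright, A.~L. (1981). An invariance principle for certain dependent
sequences, \emph{The Annals of Probability} \textbf{9}(4): 671--675.

\bibitem[Reeve(2024)]{Reeve24}
Reeve, H.~W.~J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart
inequality, \emph{arXiv preprint} arXiv:2403.16651.

\bibitem[Rietz(1974)]{Rietz74}
Rietz, R.~E. (1974). A proof of the Grothendieck inequality,
\emph{Israel Journal of Mathematics} \textbf{19}: 271--276.

\bibitem[Serfling(2002)]{Serfling2002}
Serfling, R. (2002). A depth function and a scale curve based on spatial quantiles,
\emph{in} Y.~Dodge (ed.), \emph{Statistical Data Analysis Based on the $L_1$-Norm and
Related Methods}, Birkh\"auser, Basel, pp.~25--38.

\bibitem[Vardi and Zhang(2000)]{VardiZhang2000}
Vardi, Y. and Zhang, C.-H. (2000). The multivariate $L_1$-median and associated data
depth, \emph{Proceedings of the National Academy of Sciences} \textbf{97}(4):
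1423--1426.

\end{thebibliography}

\end{document}
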